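# A branch-and-bound algorithm for optimal point mappings: exact termination threshold and complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study rigorous outer approximations of the optimal point mapping of a parametric optimization problem with continuous data on a box. Schwarze and Stein state that their algorithm P-ICGO terminates under a regularity condition. We show by a convex example that it need not, and we modify it. With convergent bounds and exhaustive partitions, the modified algorithm terminates if and only if the optimality tolerance exceeds an explicit degeneracy gap, which vanishes under their condition. Its output then consists of nearly feasible and nearly optimal points of the original problem. With an additional tolerance, which weakens this guarantee, it terminates without any regularity condition. For Lipschitz data, first-order bounds and bisection, we bound the number of iterations by an integral.

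We then consider deterministic methods that know only function values and a strict upper bound on the Lipschitz constants. None of them can pass the termination threshold. For equal feasibility and optimality tolerances, our algorithm needs at most $O(K^d)$ times the least possible number of evaluations on each instance, where $K$ is a condition number and $d$ is the total dimension. The exponent $d$ is best possible.

## 1 Introduction

This paper concerns the parametric optimization problem

$$P(t):\qquad \min_x\ f(x,t)\quad\text{s.t.}\quad x\in X,\quad \omega(x,t)\le 0$$

with $t\in T$, compact boxes $X\subseteq\mathbb R^n$ and $T\subseteq\mathbb R^r$, and continuous functions $f$ and $\omega$. The task is to cover the graph $\mathcal S$ of its minimal point mapping by finitely many boxes that meet an optimality tolerance $\varepsilon>0$ and a feasibility tolerance $\delta>0$. Such graphs describe the follower's reactions in bilevel programs and the players' best responses in generalized Nash games.

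Schwarze and Stein [7] designed the algorithm P-ICGO for this task. Their main result [7, Theorem 3.8] asserts finite termination under a regularity condition, recalled below as (A). It gives no iteration bound, and the output is guaranteed to lie in a set $\mathcal R_{\varepsilon,\delta}$ that can be larger than the set $\mathcal S_{\varepsilon,\delta}$ of $\varepsilon$-optimal, $\delta$-feasible points. Moreover, Example 3.3 shows that the theorem fails for P-ICGO as stated. For a modification of the algorithm we prove the following stronger results.

- **Termination** (Theorem 3.6). With convergent bounds and exhaustive partitions, and for every selection rule, the algorithm terminates exactly when $\varepsilon$ exceeds a number $\gamma\ge0$ determined by the problem. The output then lies in $\mathcal S_{\varepsilon,\delta}$. Condition (A) implies $\gamma=0$. If optimality is measured against a slightly tightened constraint, the algorithm always terminates.
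- **Iteration bound** (Theorem 3.7). For Lipschitz data, first-order bounds and bisection, an explicit integral bounds the number of iterations, again for every selection rule.
- **Optimality** (Theorems 4.1, 4.3 and 4.4). Among deterministic methods using only function values and a strict Lipschitz bound, the threshold $\gamma$ cannot be lowered on any instance. For $\delta=\varepsilon$, the number of evaluations is optimal up to a factor $O(K^{n+r})$ with a condition number $K$, and no such method guarantees a factor of smaller order.

Section 2 introduces the relevant sets and the number $\gamma$. Section 3 defines and analyzes the algorithm. Section 4 contains the lower bounds, and Section 5 concludes.

## 2 Preliminaries

Section 2.1 fixes the sets to be approximated. Section 2.2 describes them by the improvement function and discusses related work. Section 2.3 introduces the degeneracy gap.

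### 2.1 Optimal point mappings and their relaxations

Let $n,r\ge1$ and $d=n+r$, and let $Z=X\times T$ have nonempty interior. Throughout, $\|\cdot\|$ is the maximum norm, and $z=(s,t)$ denotes a point of $Z$. We assume that $G=\{z\in Z\mid\omega(z)\le0\}$ is nonempty. For $\eta\ge0$ put

$$v_\eta(t)=\inf\{f(x,t)\mid x\in X,\ \omega(x,t)\le-\eta\},\qquad v_<(t)=\inf\{f(x,t)\mid x\in X,\ \omega(x,t)<0\},$$

with $\inf\emptyset=+\infty$. The optimal value of $P(t)$ is $v(t)=v_0(t)$. Define

$$\mathcal S^\eta_{\varepsilon,\delta}=\{z\mid \omega(z)\le\delta,\ f(z)\le v_\eta(t)+\varepsilon\},\qquad \mathcal R_{\varepsilon,\delta}=\{z\mid \omega(z)\le\delta,\ f(z)\le v_<(t)+\varepsilon\}.$$

We write $\mathcal S_{\varepsilon,\delta}=\mathcal S^0_{\varepsilon,\delta}$, $\mathcal S=\mathcal S_{0,0}$ and $\mathcal R=\mathcal R_{0,0}$. By [7, Lemma 2.1], this agrees with the notation used there. For $\eta>0$ we have $v\le v_<\le v_\eta$, and hence

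$$\mathcal S\subseteq\mathcal R,\qquad \mathcal S_{\varepsilon,\delta}\subseteq\mathcal R_{\varepsilon,\delta}\subseteq\mathcal S^\eta_{\varepsilon,\delta}.$$

### 2.2 The improvement function and two margins

From now on, let $\varepsilon,\delta>0$ and $\eta\ge0$. For $x\in X$ and $z=(s,t)$ put

$$\psi_{\varepsilon,\eta}(x,z)=\max\{\omega(x,t)+\eta,\ f(x,t)-f(z)+\varepsilon\}.$$

The same formula defines the improvement function $\psi=\psi_{0,0}$ of [8]. We introduce the *discarding margin* $m$, the *inclusion margin* $\iota$ and their maximum $\mu$:

$$m(z)=\max\Big\{\omega(z),\,-\min_{x\in X}\psi(x,z)\Big\},\qquad \iota(z)=\min\Big\{\delta-\omega(z),\,\min_{x\in X}\psi_{\varepsilon,\eta}(x,z)\Big\},\qquad \mu=\max\{m,\iota\}.$$

These functions are continuous. They are used only in the analysis.

**Lemma 2.1.** *For every $z=(s,t)\in Z$:*

*a) $m(z)\ge0$, with equality if and only if $z\in\mathcal R$;*

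*b) $\iota(z)>0$ if and only if $\omega(z)<\delta$ and $f(z)<v_\eta(t)+\varepsilon$;*

*c) $\mu(z)\ge\frac12\min\{\varepsilon,\delta,\eta\}$.*

*Proof.* If $\omega(z)\le0$, then $\psi(s,z)=0$. Thus $m\ge0$. The inequality $m(z)\le0$ says that $z\in G$ and that no $x$ satisfies both $\omega(x,t)<0$ and $f(x,t)<f(z)$. This gives a).

Next, $\min_x\psi_{\varepsilon,\eta}(x,z)>0$ says that $f(z)<f(x,t)+\varepsilon$ whenever $\omega(x,t)\le-\eta$. Since $v_\eta(t)$ is attained when finite, b) follows.

Finally, let $\tau=\min\{\varepsilon,\delta,\eta\}$. Then $\psi_{\varepsilon,\eta}\ge\psi+\tau$, so $\iota\ge\tau-m$. This implies c). $\square$

Branch-and-bound methods of this type were developed for box-constrained Nash games in [5] and for constrained problems without parameters in [9]. The latter paper also interprets the output when regularity fails. Our tolerance $\eta$ follows Tuy's idea of essential optimality [10]; see [4] for another use of tightened constraints to obtain termination.

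For the certified optimization of one Lipschitz function, without parameters or black-box constraints, integral complexity bounds are due to Hansen, Jaumard and Lu [3] in one dimension and to Bachoc, Cesari and Gerchinovitz [1] in general. Zhao [11] recently removed a logarithmic factor from the lower bound of [1]. The form of our integrals, the black-box model and the use of cone-shaped perturbations come from this line of work.

### 2.3 The degeneracy gap

The regularity condition [7, Assumption 2.2] reads as follows.

**(A)** *For each $t$ with $v(t)<\infty$, we have $v_<(t)=v(t)$, or every feasible point of $P(t)$ is optimal.*

We measure its violation by the *degeneracy gap*

$$\gamma=\max\{f(s,t)-f(x,t)\mid (s,t)\in\mathcal R,\ (x,t)\in G\}=\max_{(s,t)\in\mathcal R}\big(f(s,t)-v(t)\big)\ \ge 0.$$

The maximum exists because $\mathcal R$ and $G$ are compact and $\emptyset\ne\mathcal S\subseteq\mathcal R\subseteq G$. Under (A), every point of $\mathcal R$ is optimal, so $\gamma=0$.

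**Lemma 2.2.** *Let $\mathcal D=\{z\in Z\mid\mu(z)=0\}$. If $\eta>0$, then $\mathcal D=\emptyset$. If $\eta=0$, then*

$$\mathcal D=\{(s,t)\in\mathcal R\mid f(s,t)\ge v(t)+\varepsilon\},$$

*and this set is empty if and only if $\varepsilon>\gamma$.*

*Proof.* The first claim follows from Lemma 2.1c). The second follows from parts a) and b), since $\omega\le0<\delta$ on $\mathcal R$. $\square$

**Example 2.3.** In [7, Example 4.3] one has $X=T=[-2,2]$, $f=x^2-\max\{0,-1-x\}$ and $\omega=t-x^4+x^2$. For $t\ne0$, no zero of $\omega(\cdot,t)$ is a local minimal point of this function, so $v_<(t)=v(t)$. Moreover, $v(0)=0$ and $v_<(0)=1$. Hence (A) fails and $\gamma=1$. For $\eta=0$ and $\varepsilon\le1$ we obtain $\mathcal D=\{(-1,0),(1,0)\}$. The undecided boxes reported in [7] lie around these two points.

## 3 The branch-and-bound algorithm

Section 3.1 states the assumptions on bounds and partitions. Section 3.2 defines the algorithm and explains why P-ICGO has to be changed. Sections 3.3 and 3.4 analyze a single iteration, and Section 3.5 proves the main theorem.

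### 3.1 Bounding procedures and partitions

For a box $B=B_x\times B_t\subseteq Z$, the width $w(B)$ is the length of a longest edge. Let $g\in\{f,\omega\}$ and $y\in X$, and let $B,B'$ be boxes with $B_t\cap B'_t\ne\emptyset$. The algorithm uses

- a lower bound $\ell_g(B,B')$ of $g$ on $B_x\times B'_t$, where we abbreviate $\ell_g(B')=\ell_g(B',B')$;
- an upper bound $u_g(B')$ of $g$ on $B'$;
- an upper bound $u_g(y,B')$ of $g$ on $\{y\}\times B'_t$.

**Assumption 3.1.** *There is a nondecreasing function $e:(0,\infty)\to[0,\infty]$ with $e(h)\to0$ as $h\downarrow0$ and the following property. Each of these bounds differs from every value of $g$ on the corresponding set by at most $e(\max\{w(B),w(B')\})$, where $B=B'$ for the upper bounds.*

This covers the convergent procedures of [7, Definition 3.2]. For those, $u_g(B^k)-\ell_g(B^k)\to0$ whenever $B^k\subseteq Z^k$ for nested boxes $Z^k$ shrinking to a point. Every sequence of boxes with widths tending to zero has a subsequence that converges to a point. That subsequence is contained in nested boxes shrinking to the point. Hence $e(h)=\sup\{u_g(B)-\ell_g(B)\mid w(B)\le h,\ g\in\{f,\omega\}\}$ tends to zero.

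If $f$ and $\omega$ are $L$-Lipschitz, Assumption 3.1 also holds, with $e(h)=3Lh$, for the *midpoint bounds*

$$\begin{gathered}\ell_g(B,B')=g(\operatorname{mid}B)-\tfrac32L\max\{w(B),w(B')\},\\ u_g(B')=g(\operatorname{mid}B')+\tfrac12Lw(B'),\qquad u_g(y,B')=g(y,\operatorname{mid}B'_t)+\tfrac12Lw(B').\end{gathered}\tag{1}$$

**Assumption 3.2.** *A box is partitioned into finitely many boxes with nonempty interiors. Along every infinite chain of successive sub-boxes, the widths tend to zero.*

An example is *bisection*, that is, halving a longest edge. Assumption 3.5 of [7] asks only that a longest edge become shorter, but the property used in the proof of [7, Lemma A.1] is the one above. By König's lemma, Assumption 3.2 implies that

$$\text{for each } h>0,\text{ a run generates only finitely many boxes of width at least } h.\tag{2}$$

### 3.2 Definition of the algorithm

The algorithm maintains a working list $\mathcal W$, an output list $\mathcal O$ and an archive $\mathcal A$. Put

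$$\begin{aligned}\mathcal L(B')&=\{B\in\mathcal W\cup\mathcal O\cup\mathcal A\mid B_t\cap B'_t\ne\emptyset\},\\ \ell_{\varepsilon,\eta}(B,B')&=\max\{\ell_\omega(B,B')+\eta,\ \ell_f(B,B')-u_f(B')+\varepsilon\},\\ u_\psi(y,B')&=\max\{u_\omega(y,B'),\ u_f(y,B')-\ell_f(B')\}.\end{aligned}$$

For $x\in B_x$ and $z\in B'$ we have $\ell_{\varepsilon,\eta}(B,B')\le\psi_{\varepsilon,\eta}(x,z)$ and $u_\psi(y,B')\ge\psi(y,z)$. Likewise, $\ell_\psi:=\ell_{0,0}$ is a lower bound for $\psi$.

**Algorithm 1.** Start with $\mathcal W=\{Z\}$ and $\mathcal O=\mathcal A=\emptyset$. While $\mathcal W\ne\emptyset$, perform the following iteration.

1. Select any $B'\in\mathcal W$.
2. If $\ell_\omega(B')>0$, delete $B'$ and end the iteration.
3. Choose $\widehat B\in\operatorname{argmin}_{B\in\mathcal L(B')}\ell_\psi(B,B')$ and any $\widehat y\in\widehat B_x$. If $u_\psi(\widehat y,B')<0$, move $B'$ to $\mathcal A$ and end the iteration.
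4. If $u_\omega(B')>\delta$, put $\breve B=B'$ and go to Step 6.
5. Choose $\breve B\in\operatorname{argmin}_{B\in\mathcal L(B')}\ell_{\varepsilon,\eta}(B,B')$. If $\ell_{\varepsilon,\eta}(\breve B,B')>0$, move $B'$ to $\mathcal O$ and end the iteration.
6. Let $B^*$ be a widest box among $B',\widehat B,\breve B$, preferring $B'$ in a tie. Replace $B^*$, in its own list, by a partition of $B^*$.

The structure of the tests is that of P-ICGO. Apart from the optional tolerance $\eta$, there are three differences.

- P-ICGO deletes $B'$ in Step 3. The archive keeps its strictly feasible points available for later tests. Branch-and-Sandwich [6] similarly retains some fathomed nodes for bounding.
- P-ICGO uses a nonstrict inequality in Step 5. Strictness gives the inclusion in $\mathcal S_{\varepsilon,\delta}$.
- P-ICGO partitions $B'$ and $\widehat B$ in Step 6, and does not refine $\breve B$ unless it is one of these.

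The last point can prevent termination.

**Example 3.3.** Let $X=[-1,1]$, $T=[-\frac13,\frac23]$, $\varepsilon=\delta=1$ and

$$f(x,t)=-x,\qquad \omega(x,t)=\tfrac12(x+t\cdot t).$$

Every $P(t)$ is convex with Slater point $-1$, so (A) holds. Also, $(0,0)\in\mathcal S$. Run P-ICGO from $\{Z\}$ with bisection and natural interval arithmetic. On $[a,b]\times[\underline t,\overline t]$ this gives

$$\ell_f=-b,\qquad u_f=-a,\qquad u_\omega<1,\qquad \ell_\omega=\tfrac12(a+q),\quad\text{where } q=\min\{\underline t^2,\underline t\,\overline t,\overline t^2\}.$$

All hypotheses of [7, Theorem 3.8] are satisfied.

The first iteration splits $Z$ into $B^-=[-1,0]\times T$ and $B^+=[0,1]\times T$. Boxes containing $(0,0)$ are never discarded. If $B^+$ is selected, it moves to $\mathcal O$, because $\ell_f-u_f(B^+)+1\ge0$ for every comparison box.

Now let a box $B'=[a,b]\times[\underline t,\overline t]\subseteq B^-$ be selected. Then $a<0$ and $\overline t-\underline t\le\min\{1,2(b-a)\}$, so $q\ge-(\overline t-\underline t)^2/4\ge-(b-a)/2$. Consequently,

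$$\ell_\psi(B',B')=\max\{\tfrac12(a+q),\,a-b\}<\tfrac12q\le\ell_\psi(B^+,B').$$

Thus $\widehat B\ne B^+$, and $B^+$ is never partitioned.

If, in addition, $(0,0)\in B'$, then $\underline t<0<\overline t$, since $\frac13$ is not dyadic. Therefore $q<0$ and

$$\ell_{1,0}(B^+,B')=\max\{q/2,\,a\}<0,$$

so $B'$ fails the inclusion test. Hence $\mathcal W$ always contains a sub-box of $B^-$ containing the origin. P-ICGO runs forever, regardless of how boxes and points $\widehat y$ are selected.

The step of the proof in [7] that fails here follows its equation (20), where the boxes $\breve B^k$ are claimed to have a shrinking subsequence.

### 3.3 Discarding and inclusion tests

Let $W$, $O$ and $A$ denote the unions of the boxes in $\mathcal W$, $\mathcal O$ and $\mathcal A$.

**Lemma 3.4.** *Throughout Algorithm 1:*

*a) $G\subseteq W\cup O\cup A$ and $\mathcal R\subseteq W\cup O$;*

*b) every $z=(s,t)\in O$ satisfies $\omega(z)\le\delta$ and $f(z)<v_\eta(t)+\varepsilon$;*

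*c) $\mathcal D\subseteq W$.*

*Proof.* A box deleted in Step 2 does not meet $G$. A box archived in Step 3 satisfies $\psi(\widehat y,z)<0$ at all its points, so it does not meet $\mathcal R$. Step 6 changes none of the three unions. This proves a).

Let $B'$ pass the test in Step 5, and let $z=(s,t)\in B'$. Step 4 gives $\omega(z)\le\delta$. If $v_\eta(t)$ is finite, let $x$ attain it. By a), the point $(x,t)$ lies in some $B\in\mathcal L(B')$. Hence

$$\psi_{\varepsilon,\eta}(x,z)\ge\ell_{\varepsilon,\eta}(B,B')\ge\ell_{\varepsilon,\eta}(\breve B,B')>0.$$

Since $\omega(x,t)+\eta\le0$, we obtain $f(z)<f(x,t)+\varepsilon$. This proves b). Part c) follows from a), b) and Lemma 2.2. $\square$

### 3.4 The branching step

The next lemma shows that a box is partitioned only where the margins are small compared with its bounding error. Define

$$\kappa(t)=\min_{s\in X}\mu(s,t),\qquad \rho(s,t)=\max\{m(s,t),\kappa(t)\}.$$

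**Lemma 3.5.** *Let Assumption 3.1 hold. In an iteration that reaches Step 6, put $E=e(w(B^*))$. Then*

*a) $\mu(z)\le4E$ for all $z\in B'$;*

*b) $\rho(z^*)\le6E$ for some $z^*\in B^*$.*

*Proof.* We may assume $E<\infty$. Since $B^*$ is the widest of the three boxes, each bound on $f$ or $\omega$ that involves only $B',\widehat B,\breve B,\widehat y$ has error at most $E$. The corresponding bounds on $\psi$ and $\psi_{\varepsilon,\eta}$ have error at most $2E$.

*Part 1: The discarding margin on $B'$.* Let $z=(s,t)\in B'$. The test in Step 2 failed, so $\omega(z)\le E$. The test in Step 3 failed, so

$$0\le u_\psi(\widehat y,B')\le\psi(\widehat y,z)+2E\le\ell_\psi(\widehat B,B')+4E.$$

If $x\in X$ satisfies $\psi(x,z)<0$, then $(x,t)\in G$. By Lemma 3.4a), this point lies in some $B\in\mathcal L(B')$, and

$$\psi(x,z)\ge\ell_\psi(B,B')\ge\ell_\psi(\widehat B,B')\ge-4E.$$

Therefore $m(z)\le4E$.

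*Part 2: The inclusion margin on $B'$.* If $u_\omega(B')>\delta$, then $\delta-\omega(z)\le E$. Otherwise $\ell_{\varepsilon,\eta}(\breve B,B')\le0$, so $\psi_{\varepsilon,\eta}(x,z)\le2E$ for every $x\in\breve B_x$. In both cases $\iota(z)\le2E$. Together with Part 1, this proves a).

*Part 3: Transfer to $B^*$.* We have $\ell_\psi(B',B')\le0$, because $\ell_\omega(B')\le0$ and $\ell_f(B')\le u_f(B')$. By minimality, $\ell_\psi(\widehat B,B')\le0$. If $\breve B\ne B'$, then $\ell_\psi(\breve B,B')\le\ell_{\varepsilon,\eta}(\breve B,B')\le0$. Thus $\ell_\psi(B^*,B')\le0$ in every case.

Choose $t\in B^*_t\cap B'_t$ and points $z=(s,t)\in B'$, $z^*=(y,t)\in B^*$. Then $\psi(y,z)\le2E$, which means $\omega(z^*)\le2E$ and $f(z^*)\le f(z)+2E$. For every $x\in X$, Part 1 gives

$$\psi(x,z^*)\ge\psi(x,z)-2E\ge-6E.$$

Hence $m(z^*)\le6E$. Since $\kappa(t)\le\mu(z)\le4E$, b) follows. $\square$

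### 3.5 Convergence and iteration bound

**Theorem 3.6.** *Let $f$ and $\omega$ be continuous, and let Assumptions 3.1 and 3.2 hold. The following statements are true for every run of Algorithm 1.*

*a) For $\eta=0$, the algorithm terminates if and only if $\varepsilon>\gamma$. In that case*

$$\mathcal S\subseteq\mathcal R\subseteq O\subseteq\mathcal S_{\varepsilon,\delta}.$$

*In particular, under (A) it terminates for all $\varepsilon,\delta>0$.*

*b) For $\eta>0$, the algorithm terminates, and $\mathcal S\subseteq\mathcal R\subseteq O\subseteq\mathcal S^\eta_{\varepsilon,\delta}$.*

*c) Let $\eta=0$ and $\varepsilon\le\gamma$, and let Step 1 always select a widest box of $\mathcal W$. Then the sets $W$ decrease, and their intersection over all iterations is $\mathcal D$.*

*Proof.* Suppose that $\mathcal D=\emptyset$. By compactness, $\mu_0=\min_Z\mu>0$, and $\rho\ge\mu_0$. Lemma 3.5b) gives $e(w(B^*))\ge\mu_0/6$ for every partitioned box. The widths of these boxes are therefore bounded away from zero. By (2), Step 6 is executed finitely often. Every other iteration removes a box from $\mathcal W$, so the algorithm terminates.

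If $\mathcal D\ne\emptyset$, Lemma 3.4c) excludes termination. Now Lemmas 2.2 and 3.4 give a) and b).

In the situation of c), Step 6 is executed infinitely often, and $w(B^*)\to0$ by (2). The largest width in $\mathcal W$ is nonincreasing and is at most $w(B^*)$ in these iterations. Hence it tends to zero. By the selection and tie-breaking rules, a box of $\mathcal W$ is partitioned only when it is the selected box $B'$.

Let $z\notin\mathcal D$. By Lemma 3.5a), a box $B\in\mathcal W$ containing $z$ is partitioned only if $4e(w(B))\ge\mu(z)>0$. By (2), this happens finitely often. Thus only finitely many boxes containing $z$ ever enter $\mathcal W$. Their widths are positive, so eventually all of them have left. Together with Lemma 3.4c), this proves c). $\square$

Lemma 3.4b) also gives $m\le\max\{\varepsilon,\delta,\eta\}$ on $O$. Since $m$ is continuous with zero set $\mathcal R$, the outputs in b) converge to $\mathcal R$ in the Hausdorff distance as the three tolerances tend to zero.

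As in [7], one may initialize $\mathcal W$ with finitely many boxes known to cover $\mathcal R$. If $\mathcal A$ is initialized with finitely many boxes covering the rest of $Z$, the proof of Theorem 3.6 is unchanged.

For the iteration bound we scale $Z$ to the unit cube. Any first-order bounding procedure, meaning $e(h)\le ch$ for some constant $c$, satisfies the hypothesis below after enlarging $L$.

**Theorem 3.7.** *Let $Z=[0,1]^d$, let $f$ and $\omega$ be $L$-Lipschitz, let Assumption 3.1 hold with $e(h)\le3Lh$, and use bisection. If $\eta>0$ or $\varepsilon>\gamma$, the number $N$ of iterations in every run satisfies*

$$N\le1+2\,(40L)^d\int_Z\frac{dz}{\rho(z)^d}.$$

*In particular, $N\le1+2\,(80L/\min\{\varepsilon,\delta,\eta\})^d$ for $\eta>0$.*

*Proof.* The functions $m,\iota,\mu,\kappa,\rho$ are $2L$-Lipschitz. By Lemma 3.5b), every partitioned box therefore satisfies $\rho\le20L\,w(B^*)$ on all of $B^*$. Its edges have length $w(B^*)$ or $w(B^*)/2$, so

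$$\operatorname{vol}(B^*)\ge2^{1-d}w(B^*)^d\ge2\left(\frac{\rho(z)}{40L}\right)^d\qquad\text{for all }z\in B^*.$$

For almost every $z$, the partitioned boxes containing $z$ form a chain whose volumes halve successively. The sum of their reciprocal volumes is at most twice the last term, and hence at most $(40L/\rho(z))^d$. The number of bisections is thus

$$N_b=\int_Z\ \sum_{B^*\ni z}\frac{1}{\operatorname{vol}(B^*)}\,dz\le(40L)^d\int_Z\rho(z)^{-d}\,dz.$$

A bisection increases $|\mathcal W|$ by at most one, and every other iteration decreases it by one. Hence $N\le1+2N_b$. The last claim follows from Lemma 2.1c). $\square$

## 4 Lower bounds and optimality

This section compares Algorithm 1 with arbitrary black-box methods. Section 4.1 defines the model. Section 4.2 treats the termination threshold, and Sections 4.3 and 4.4 treat the number of evaluations. Throughout, $Z=[0,1]^d$ and $\eta=0$.

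### 4.1 Certificates

Let $\mathcal F_\lambda$ be the class of *instances* $(f,\omega)$ with $\lambda$-Lipschitz components and $G\ne\emptyset$. We normalize the Lipschitz bound known to the method to one.

A *method* is a deterministic procedure that evaluates $(f,\omega)$ at one or more adaptively chosen points. It is *correct* if, whenever it stops on an instance in $\mathcal F_1$, it returns a set $O$ with

$$\mathcal S\subseteq O\subseteq\mathcal R_{\varepsilon,\delta}.\tag{3}$$

This requirement is weaker than the output guarantees of [7] and of Theorem 3.6a), so our lower bounds apply to both.

A nonempty finite set $Q\subseteq Z$ is a *certificate* for $(f,\omega)$ if one set $O$ satisfies (3) for all instances in $\mathcal F_1$ that agree with $(f,\omega)$ on $Q$. Let $N^*$ be the least size of a certificate. When a correct method stops, its evaluation points form a certificate. Hence it needs at least $N^*$ evaluations, even if it was designed for the instance at hand.

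We will use the following immediate consequence of the definition.

**(C)** *Suppose that two instances in $\mathcal F_1$ agree with $(f,\omega)$ on $Q$, and that some point belongs to $\mathcal S$ for the first but not to $\mathcal R_{\varepsilon,\delta}$ for the second. Then $Q$ is not a certificate.*

In this section, Algorithm 1 uses bisection, the bounds (1) with $L=1$, and any deterministic selection rules based on the computed values. It is then a correct method. Each iteration needs at most one evaluation for $\widehat y$ and two for new midpoints, so $N$ iterations need at most $4N$ evaluations.

### 4.2 The termination threshold

**Theorem 4.1.** *An instance in $\mathcal F_\lambda$ with $\lambda<1$ has a certificate if and only if $\varepsilon>\gamma$. Thus Algorithm 1 terminates on such an instance whenever some correct method does.*

*Proof.* Sufficiency follows from Theorem 3.6a). Let $\varepsilon\le\gamma$. Choose $(s,\tilde t)\in\mathcal R$ and $(x,\tilde t)\in G$ with $f(x,\tilde t)\le f(s,\tilde t)-\varepsilon$. In particular, $x\ne s$.

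Let $Q$ be nonempty and finite, with projection $Q_t$ onto $T$. We first copy the problem $P(\tilde t)$ to a parameter outside $Q_t$. Choose $b>0$ such that $|\tau_j-\tilde t_j|\notin(0,b)$ for all $\tau\in Q_t$ and all $j$. For $0<a<b$, let $\varphi$ be the continuous odd function that vanishes on $[0,a]$, is affine on $[a,b]$, and is the identity on $[b,\infty)$. Define

$$\pi(t)_j=\tilde t_j+\varphi(t_j-\tilde t_j),\qquad j=1,\dots,r.$$

Then $\pi$ maps $T$ into itself, fixes $Q_t$ pointwise, and has Lipschitz constant $b/(b-a)$. Choose $t'\in T\setminus Q_t$ with $\|t'-\tilde t\|\le a$, so that $\pi(t')=\tilde t$. Put

$$\bar f(y,t)=f(y,\pi(t)),\qquad\bar\omega(y,t)=\omega(y,\pi(t)),\qquad\chi(y,t)=a\,\|y-s\|\operatorname{dist}(t,Q_t).$$

The pairs $(\bar f,\bar\omega+\chi)$ and $(\bar f-\chi,\bar\omega-\chi)$ agree with $(f,\omega)$ on $Q$. Their Lipschitz constants are at most $\lambda b/(b-a)+2a$, which is at most one for small $a$.

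In the first instance, $s$ is feasible at $t'$. Every other feasible point $y$ satisfies $\omega(y,\tilde t)<0$, and hence $f(y,\tilde t)\ge f(s,\tilde t)$ because $(s,\tilde t)\in\mathcal R$. So $(s,t')$ belongs to $\mathcal S$.

In the second instance, $x$ is strictly feasible at $t'$, and its objective value is more than $\varepsilon$ below that of $s$. So $(s,t')$ does not belong to $\mathcal R_{\varepsilon,\delta}$. Now apply (C). $\square$

### 4.3 A lower bound for each instance

Define

$$\Delta(s,t)=\max\{\varepsilon,\ \omega(s,t),\ f(s,t)-v(t)\}.$$

This function is measurable because $v$ is lower semicontinuous. The argument of [11] uses Lipschitz continuity of the optimality gap, whereas $\Delta$ may be discontinuous in $t$. We show instead that a certificate must meet certain annuli.

**Lemma 4.2.** *Let $Q$ be a certificate for an instance in $\mathcal F_\lambda$ with $\lambda<1$. Put $\sigma=1-\lambda$ and $M=11/\sigma^2$. If $\Delta(z_0)\le h\le1/(2M)$, then some $z\in Q$ satisfies $h<\|z-z_0\|<Mh$.*

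*Proof.* Suppose not, and write $z_0=(s,t)$. Since $7h/\sigma\le\frac12$, we can move from $z_0$ in one direction along the first coordinate to points $p_1,p_2\in X\times\{t\}$ at distances $5h/\sigma$ and $5h/\sigma+2h$. For $p\in\{p_1,p_2\}$ and $z\in Q$ we have

$$\|z-p\|\ge2h+\lambda\|z-z_0\|\qquad\text{and}\qquad\sigma\|z-p\|\ge4h.\tag{4}$$

Indeed, $\|z-z_0\|\le h$ implies $\|z-p\|\ge4h/\sigma$, while $\|z-z_0\|\ge Mh$ implies $\|z-p\|\ge\lambda\|z-z_0\|+4h/\sigma$.

Put $b_p=\min\{f(z_0)-h,\ f(p)-4h\}$ and

$$f^p(z)=\min\{f(z),\ b_p+\|z-p\|\},\qquad\omega^p(z)=\min\{\omega(z),\ -h+\|z-p\|\}.$$

These functions are 1-Lipschitz. They agree with $f$ and $\omega$ on $Q$, because (4) gives, for $z\in Q$,

$$\begin{aligned}\omega(z)&\le h+\lambda\|z-z_0\|\le-h+\|z-p\|,\\ f(z)&\le f(z_0)+\lambda\|z-z_0\|\le f(z_0)-h+\|z-p\|,\\ f(z)&\le f(p)+\lambda\|z-p\|\le f(p)-4h+\|z-p\|.\end{aligned}$$

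For $(f^p,\omega^p)$, the point $p$ is strictly feasible and has value $b_p$. To see that it is optimal, let $\omega^p(y,t)\le0$. Either $\omega(y,t)\le0$, in which case $f(y,t)\ge v(t)\ge f(z_0)-h\ge b_p$. Or $\|(y,t)-p\|\le h$, in which case $f(y,t)\ge f(p)-h\ge b_p$. In both cases $f^p(y,t)\ge b_p$.

Thus $p_2$ belongs to $\mathcal S$ for $(f^{p_2},\omega^{p_2})$. On the other hand, $f(p_2)\ge f(p_1)-2h\ge b_{p_1}+2h$, so

$$f^{p_1}(p_2)=f^{p_1}(p_1)+2h>f^{p_1}(p_1)+\varepsilon.$$

Hence $p_2$ does not belong to $\mathcal R_{\varepsilon,\delta}$ for $(f^{p_1},\omega^{p_1})$. By (C), this is a contradiction. $\square$

**Theorem 4.3.** *Every instance in $\mathcal F_\lambda$ with $\lambda<1$ satisfies*

$$N^*\ge(6M^2)^{-2d}\int_Z\frac{dz}{\Delta(z)^d},\qquad M=\frac{11}{(1-\lambda)^2}.$$

*Proof.* Order a certificate $Q=\{z_1,z_2,\dots\}$ by farthest-point insertion [2]. That is, for $k\ge2$ the point $z_k$ has the largest distance $a_k$ from $\{z_1,\dots,z_{k-1}\}$ among all points of $Q$. Put $a_1=\infty$. The numbers $a_k$ are nonincreasing, and for $h>0$ every point of $Q$ has distance less than $h$ from $Q_h=\{z_k\mid a_k\ge h\}$.

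Let $z\in Z$ satisfy $h:=\Delta(z)\le1/(4M^2)$. Apply Lemma 4.2 at the scales $h$ and $2Mh$. This gives two points of $Q$ within $2M^2h$ of $z$ whose mutual distance exceeds $Mh>2h$. Their nearest points in $Q_h$ are therefore distinct. Call them $z_k$ and $z_l$ with $k>l$. Both lie within $3M^2h$ of $z$, so $h\le a_k\le6M^2h$. Consequently,

$$\|z-z_k\|\le3M^2a_k\qquad\text{and}\qquad\Delta(z)^{-d}\le(6M^2/a_k)^d.$$

For fixed $k\ge2$, the points $z$ with these two properties lie in a cube of volume $(6M^2a_k)^d$. They contribute at most $(6M^2)^{2d}$ to the integral. The points with $\Delta(z)>1/(4M^2)$ contribute at most $(4M^2)^d$. The integral is thus at most $|Q|\,(6M^2)^{2d}$. $\square$

### 4.4 Comparison with the smallest certificate

Let now $\delta=\varepsilon$, as in all experiments of [7]. For $h\ge0$ put

$$\Gamma(h)=h+\max\{f(s,t)-f(x,t)\mid m(s,t)\le h,\ \omega(x,t)\le h\}.$$

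The maximum is nonnegative and bounded. By compactness, $\Gamma(h)\downarrow\Gamma(0)=\gamma$ as $h\downarrow0$. The *condition number*

$$K_\varepsilon=\sup\{\Gamma(h)/h\mid h>0,\ \Gamma(h)\ge\varepsilon\}\ \ge1$$

is therefore finite exactly when $\varepsilon>\gamma$. Algorithm 1 does not need to know it.

**Theorem 4.4.** *Let $\delta=\varepsilon$.*

*a) On every instance in $\mathcal F_\lambda$ with $\lambda<1$ and $\varepsilon>\gamma$, Algorithm 1 uses at most $C\,K_\varepsilon^d\,N^*$ evaluations, where $C$ depends only on $d$ and $\lambda$.*

*b) There is $c>0$, depending only on $d$, with the following property. Let $K\ge200$, and let $\varepsilon$ be sufficiently small in terms of $K$ and $d$. For every correct method there is an instance in $\mathcal F_{1/2}$ with $K_\varepsilon\le K$ on which the method does not stop or uses at least $c\,K^dN^*$ evaluations.*

*Proof of a).* We show that $\Delta\le2K_\varepsilon\rho$.

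Let $z\in Z$ and $h=\mu(z)>0$. Then $\omega(z)\le m(z)\le h$ and $\iota(z)\le h$. If $\varepsilon-\omega(z)\le h$, then $\varepsilon\le2h$. Otherwise some $x$ satisfies $\omega(x,t)\le h$ and $\varepsilon\le h+f(z)-f(x,t)\le\Gamma(h)$, so $\varepsilon\le K_\varepsilon h$. Minimizing over $s$ gives $\varepsilon\le2K_\varepsilon\kappa(t)$ for every $t$.

Next suppose that $\Delta(z)>\varepsilon$, and let $h=m(z)$. Both $\omega(z)$ and $f(z)-v(t)$ are at most $\Gamma(h)$, so $\varepsilon<\Delta(z)\le\Gamma(h)$. Since $\Gamma(0)<\varepsilon$, we have $h>0$, and thus $\Delta(z)\le K_\varepsilon m(z)$.

This proves $\Delta\le2K_\varepsilon\rho$. Theorem 3.7 now gives

$$N\le1+2\,(80K_\varepsilon)^d\int_Z\Delta(z)^{-d}\,dz,\tag{5}$$

and Theorem 4.3 completes the proof of a).

*Proof of b).* The positive constants $c_1,c_2$ below depend only on $d$.

*Part 1: A family of instances.* Let $k=\lfloor K/(100\varepsilon)\rfloor$ and $a=1/k$. For small $\varepsilon$ we have $100\varepsilon/K\le a\le200\varepsilon/K\le\varepsilon\le\frac1{12}$. With $\xi^+=\max\{\xi,0\}$, define

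$$f(x,t)=\tfrac12\big(x_1-\tfrac12\big)^+,\qquad\omega_\emptyset=\tfrac a8-(f-2\varepsilon)^+.$$

For a finite set $H\subseteq Z$ put

$$\omega_H(z)=\min\Big\{\omega_\emptyset(z),\ \min_{p\in H}\big(\tfrac12\|z-p\|-\tfrac{3a}8\big)\Big\}.$$

All pairs $(f,\omega_H)$ belong to $\mathcal F_{1/2}$. Adding $p$ to $H$ changes $\omega_H$ only at points of distance less than $a$ from $p$.

The grid $\{x\in X\cap2a\mathbb Z^n\mid x_1\le\frac12\}$ has at least $(4a)^{-n}$ points. Divide it into $2^r$ classes whose sizes differ by at most one, indexed by $\{0,1\}^r$. For $j\in\{0,\dots,k\}^r$, let *column* $j$ consist of the points $(x,aj)$ with $x$ in class $j\bmod2$. Call the points of all columns *candidates*.

For small $\varepsilon$ there are at least $c_1a^{-d}$ candidates. Any two have distance at least $2a$, since equal $x$-components force equal parities of the column indices. Call $H$ *complete* if it consists of exactly one candidate from each column.

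*Part 2: If $H$ is complete, then $K_\varepsilon\le K$.* For every $t$ there is $(x,\tau)\in H$ with $\|t-\tau\|\le a/2$. For any such point,

$$f(x,t)=0,\qquad\omega_H(x,t)\le-a/8.\tag{6}$$

Hence $m(z)\ge\min\{a/8,f(z)\}$. If $f(z)\le12\varepsilon$, this gives $f(z)\le(96\varepsilon/a)\,m(z)$.

If $f(z)>12\varepsilon$, choose $y$ with $f(y,t)=f(z)/2$. Then $\omega_H(y,t)\le3\varepsilon-f(z)/2\le-f(z)/4$, so $f(z)\le4m(z)$.

Since $f\ge0$, the two cases yield $\Gamma(h)\le(1+96\varepsilon/a)h\le Kh$ for all $h\ge0$.

*Part 3: If $H$ is complete, then $N^*\le c_2\varepsilon^{-d}$.* Let $Q$ consist of an $\varepsilon/8$-net of $Z$ and, for each $(x,\tau)\in H$, an $a/16$-net of $\{x\}\times\{t\in T\mid\|t-\tau\|\le a/2\}$. We can arrange $|Q|=O(\varepsilon^{-d}+a^{-r})$, with a constant depending only on $d$. This is at most $c_2\varepsilon^{-d}$ once $\varepsilon^n\le K^{-r}$.

Let $(f',\omega')\in\mathcal F_1$ agree with $(f,\omega_H)$ on $Q$. Then $|f'-f|\le\varepsilon/4$ and $|\omega'-\omega_H|\le\varepsilon/4$ on $Z$. At the points $(x,t)$ in (6) we have $\omega'\le-a/16$. The optimal value $v'$ of this instance therefore satisfies $|v'|\le\varepsilon/4$ on $T$.

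It follows that $O=\{z\mid f(z)\le\varepsilon/2\}$ contains all its optimal points. On $O$ we also have $f'\le3\varepsilon/4\le v'+\varepsilon$ and $\omega'\le a/8+\varepsilon/4\le\varepsilon$. Thus $O$ satisfies (3), and $Q$ is a certificate.

*Part 4: An adversary.* Say that an evaluation *hits* a candidate if its distance from the candidate is less than $a$. Each evaluation hits at most one candidate. Start with $H=\emptyset$ and answer according to $(f,\omega_H)$. When an evaluation hits the last unhit candidate of a column, add that candidate to $H$ before answering. All earlier answers remain valid.

Suppose that the method stops while a candidate $p=(x,\tau)$ is unhit. Then both $(f,\omega_H)$ and $(f,\omega_{H\cup\{p\}})$ agree with all answers. The column of $p$ contains no point of $H$, so $\omega_H(\cdot,\tau)=\omega_\emptyset(\cdot,\tau)$. At $\tau$, the optimal points of the first instance therefore have value $2\varepsilon+a/8$. In the second instance, $p$ is strictly feasible with value zero. By (C), this contradicts correctness.

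Hence the method hits all candidates or never stops. In the latter case, complete the final set $H$ by one never-hit candidate from each remaining column. In both cases we obtain a complete set $H$ consistent with all answers. On $(f,\omega_H)$, the method does not stop or uses at least

$$c_1a^{-d}\ge c_1\,(K/200)^d\,\varepsilon^{-d}\ge c\,K^dN^*$$

evaluations. $\square$

Appendix A shows that $K_\varepsilon$ is bounded independently of $\varepsilon$ in two standard situations: under the Mangasarian–Fromovitz condition at the optimal points, and for piecewise affine data with $\gamma=0$. For such an instance in $\mathcal F_\lambda$ with $\lambda<1$, Theorem 4.3 and (5) show that both $N$ and $N^*$ have the order $\int_Z\Delta^{-d}$ as $\varepsilon=\delta\downarrow0$.

For example, suppose in addition that $\max\{\omega(x,t),f(x,t)-v(t)\}$ is comparable to $\|x-x^*(t)\|^\alpha$, uniformly in $t$, where $x^*(t)$ is the optimal point. Integration over $x$ gives the order $\varepsilon^{-r}$ for $\alpha=1$ and $\varepsilon^{-r-n/2}$ for $\alpha=2$.

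## 5 Conclusions

With an archive, a strict inclusion test and branching on the widest box involved, the approach of [7] admits a necessary and sufficient termination condition. For convergent bounds and exhaustive partitions, this condition is $\varepsilon>\gamma$. A third tolerance removes it, at the price of measuring optimality against a tightened constraint. In the deterministic black-box model with a strict Lipschitz bound, the threshold cannot be improved, and for $\delta=\varepsilon$ neither can the order $K^d$ of the overhead.

Our bounds count iterations and evaluations, and they do not include the cost of searching the lists. The lower bounds do not apply to methods that exploit derivatives or formulas for the data. We have not tested the modified algorithm numerically.

## A Bounded condition numbers

**Proposition A.1.** *Let $(f,\omega)\in\mathcal F_1$. In each of the following cases there is $K<\infty$ with $\Gamma(h)\le Kh$ for all $h\ge0$, and hence $K_\varepsilon\le K$ for all $\varepsilon>0$.*

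*a) $\omega=\max_jg_j$ with finitely many $C^1$ functions $g_j$, and for each $(\bar x,\bar t)\in\mathcal S$ there is $\bar y\in X$ with*

$$\nabla_xg_j(\bar x,\bar t)^\top(\bar y-\bar x)<0\qquad\text{whenever }g_j(\bar x,\bar t)=0.$$

*b) $f$ and $\omega$ are piecewise affine with finitely many polyhedral pieces, and $\gamma=0$.*

*Proof.* Since $\Gamma(h)\le h+1$ and $\Gamma$ is nondecreasing, it suffices to consider small $h>0$.

a) Each $(\bar x,\bar t)\in\mathcal S$ has a relatively open neighborhood $U$ in $Z$ and constants $\theta,a_0\in(0,1]$ such that

$$\omega(x+a(\bar y-x),t)\le\max\{\omega(x,t),0\}-\theta a\qquad\text{for }(x,t)\in U,\ 0\le a\le a_0.\tag{7}$$

Indeed, near $(\bar x,\bar t)$ the active functions $g_j$ decrease at a uniform rate in the direction $\bar y-x$, and the inactive ones stay below a negative constant.

Applied at $(\bar x,\bar t)$, inequality (7) gives $v_<(\bar t)=v(\bar t)$. Hence $\mathcal S=\mathcal R$, and this set is compact. Finitely many of the neighborhoods cover it. They therefore cover $\{z\mid m(z)\le h_0\}$ for some $h_0>0$. Choose common constants $\theta,a_0$, and reduce $h_0$ so that $3h_0\le\theta a_0$.

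Let $0<h\le h_0$ and $m(s,t)\le h$, and let $x$ minimize $f(\cdot,t)$ subject to $\omega(\cdot,t)\le h$. No strictly feasible point improves on $x$, so $m(x,t)\le h$. By (7) with $a=3h/\theta$, there is $y\in X$ with $\|y-x\|\le3h/\theta$ and $\omega(y,t)\le-2h$. Since $\psi(y,(s,t))\ge-h$, we obtain

$$f(s,t)\le f(y,t)+h\le f(x,t)+(1+3/\theta)h.$$

Thus $\Gamma(h)\le(2+3/\theta)h$.

b) The graph of $\Gamma$ is described by a first-order formula in finitely many linear inequalities. By Fourier–Motzkin elimination, it is a finite union of sets defined by strict and nonstrict linear inequalities. Hence $\Gamma$ is affine on some interval $(0,h_0)$. Its limit at zero is $\gamma=0$, which proves the claim. $\square$
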